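# Competitive Online Learning over Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We predict the labels of the vertices of a weighted graph online, assuming that a real-valued function of small $p$-energy fits them. We give a deterministic projection algorithm whose mistaken vertices form a set *shattered* by functions of comparable energy. On every $n$-vertex graph and every list of vertices, its mistakes are within a factor $O(\min\{p/(p-1),\log n\})$ of the optimal bound for a learner who is shown the list in advance and faces an unknown subsequence of it. This factor is best possible. In particular, the mistake bound is linear in the energy for every $p$, whereas the bound known for $p$-seminorm interpolation becomes quadratic as $p\to1$. We also treat active learning and noisy labels.

## 1. Introduction

A learner is given a graph on $n$ vertices whose labels are hidden. On trial $t$ an adversary names a vertex $v_t$, the learner guesses its label, and the label $y_t\in\{-1,1\}$ is disclosed. The learner should make few mistakes whenever a smooth function $u$ satisfies $y_tu_{v_t}\ge1$ on all trials. Nothing is required of $u$ at vertices that are never named. Thus $u$ may pass gradually from one class to the other, and may be much smoother than any binary labeling of the whole graph.

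The main theorem of (Herbster et al., 2005, Theorem 3.2), applied to a graph with Laplacian $\mathbf L$ and kernel $\mathbf K=\mathbf L^+$, states that

$$\sum_{t\text{ mistaken}}\frac1{K_{v_tv_t}}\le u^\top\mathbf Lu \tag{1}$$

for every such $u$ orthogonal to the constants. Later work expressed the bound through effective resistances (Herbster & Pontil, 2006) and covers (Herbster, 2008). The most general bound that we know for real-valued $u$ is in (Herbster & Lever, 2009). Suppose that $1<p\le2$, that $u$ has $p$-energy at most $k$, and that the named vertices are covered by $N$ sets of $p$-resistance diameter at most $r$. Then the number of mistakes of minimum $p$-seminorm interpolation is at most of order

$$N+\frac{(kr)^{2/p}}{p-1}. \tag{2}$$

A small $p$ reduces the effect of long paths, but it raises the exponent of $k$ towards two.

A second line of work uses spanning trees and compares with binary labelings. It gives $O(\Phi\log n)$ mistakes for cut size $\Phi$ (Herbster et al., 2008; Fakcharoenphol & Kijsirikul, 2008), optimal bounds on unweighted trees (Cesa-Bianchi et al., 2009; Herbster et al., 2015), and a randomized bound in the resistance-weighted cut size (Cesa-Bianchi et al., 2013).

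Our main result, Theorem 4.1, holds for every $p\ge1$. Put

$$\Lambda:=\min\Big\{\frac p{p-1},\,1+\log_2n\Big\}.$$

We show that *every* labeling of the mistaken vertices can be fitted with energy $O(\Lambda k)$. This improves (2) to $N+O(\Lambda kr)$. It also bounds the mistakes by $O(\Lambda d)$, where $d$ is the largest number of named vertices that can be shattered with energy $k$. Every learner can be forced to make $d/2$ expected mistakes on these vertices. So for each fixed $p>1$ the bound is optimal up to a constant, on every graph and every set of named vertices. The algorithm knows neither this set nor $k$.

Section 2 introduces energies and our benchmark. Section 3 analyzes the algorithm in an abstract setting. Section 4 applies it to graphs and shows that the factor $\Lambda$ is necessary. Sections 5 and 6 treat active learning and noise, and Section 7 compares the bounds on an example.

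## 2. Energies of Functions on a Graph

Let $G=(V,E)$ be connected, with $n\ge2$ vertices, $m$ edges and weights $w_e>0$. For $1\le p<\infty$, the *$p$-energy* of $g\in\mathbb R^V$ is

$$\mathcal E_p(g):=\sum_{(i,j)\in E}w_{ij}|g_i-g_j|^p .$$

Thus $\mathcal E_2(g)=g^\top\mathbf Lg$, and a $\pm1$ labeling whose cut has weight $\Phi$ has energy $2^p\Phi$. Clipping a function to an interval does not increase its energy. The pointwise maximum and the pointwise minimum of $f$ and $g$ each have energy at most $\mathcal E_p(f)+\mathcal E_p(g)$.

The *capacity* between a vertex $v$ and a set $Z\not\ni v$ is

$$\kappa_p(v,Z):=\min\{\mathcal E_p(g):g_v=1,\ g=0\text{ on }Z\}.$$

It is nondecreasing in $Z$ and vanishes exactly when $Z=\emptyset$. The *$p$-resistance* is $r_p(i,j):=1/\kappa_p(i,\{j\})$, and $r_2$ is the effective resistance.

A sequence of examples $(v_t,y_t)$ is *$k$-realizable* if some $u$ with $\mathcal E_p(u)\le k$ has $y_tu_{v_t}\ge1$ for all $t$. A vertex set is *$k$-shattered* if all its labelings are $k$-realizable. Let $d_p(X,k)$ be the largest size of a $k$-shattered subset of $X$. The constant functions show that $d_p(X,k)\ge1$ for nonempty $X$.

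Our benchmark is a variant of the offline model of (Ben-David et al., 1997). A learner is told $G$, $p$, $k$ and a list $\sigma=(v_1,\dots,v_\ell)$, and may use randomness and unlimited computation. The adversary then presents a subsequence of $\sigma$ with $k$-realizable labels. Let $\mathrm{OPT}_p(\sigma,k)$ be the minimax expected number of mistakes. It is no larger than the minimax value of the usual game, in which no list is announced. If $X$ is the set of entries of $\sigma$, then presenting a shattered subset with independent random labels gives

$$\mathrm{OPT}_p(\sigma,k)\ge d_p(X,k)/2. \tag{3}$$

The next lemma builds shattered sets from small capacities.

**Lemma 2.1.** *Distinct vertices $z_1,\dots,z_j$ form a $k$-shattered set whenever*

$$k\ge2^p\sum_{i=1}^j\kappa_p(z_i,\{z_1,\dots,z_{i-1}\}).$$

*Proof.* Start from $g=0$. Suppose that $g\in[-1,1]^V$ equals the prescribed labels on $z_1,\dots,z_{i-1}$, and let $\varphi\in[0,1]^V$ attain the $i$-th capacity. Replace $g$ by $\max(g,2\varphi-1)$ if $z_i$ is positive, and by $\min(g,1-2\varphi)$ otherwise. This fits $z_i$, preserves the earlier labels, and adds at most $2^p\mathcal E_p(\varphi)$ to the energy. □

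## 3. Projection Algorithms

We keep the cyclic projection scheme of (Herbster et al., 2005), but take a vector of lengths as the hypothesis. All constraints then have nonnegative coefficients, so a projection never undoes an earlier one.

In this section $V$ is a finite set of objects, $Y$ is a finite set of labels, and $E$ is a set of $m$ coordinates with weights $w_e>0$. Each unordered pair of distinct objects $i,j$ has a family $\mathcal P(i,j)$ of nonempty subsets of $E$, which we call paths. For $\rho\in\mathbb R_+^E$ write

$$\rho(P):=\sum_{e\in P}\rho_e,\qquad F_p(\rho):=\sum_{e\in E}w_e\rho_e^p .$$

We say that $\rho$ *separates* $i$ and $j$ if $\rho(P)\ge1$ for all $P\in\mathcal P(i,j)$. This is the setting of extremal length (Duffin, 1962). Fix $p>1$ and let $q:=p/(p-1)$.

**Definition 3.1.** *Let $\rho(P)<1$. A step of size $\tau\ge0$ on $P$ replaces $\rho_e$ by $(\rho_e^{p-1}+\tau/w_e)^{1/(p-1)}$ for every $e\in P$. It is admissible if the new length of $P$ is at most one. The projection onto $P$ is the step that makes this length exactly one.*

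This is the Bregman projection associated with $F_p$. The following lemma is a primal-dual estimate of the kind used in online covering (Buchbinder & Naor, 2009; Azar et al., 2016). Its last step is familiar from the proof of Doob's inequality.

**Lemma 3.1.** *Let $\rho$ be obtained from $0$ by admissible steps on $P_1,\dots,P_J$. If $\rho^*\in\mathbb R_+^E$ has $\rho^*(P_j)\ge1$ for all $j$, then $F_p(\rho)\le q^pF_p(\rho^*)$.*

*Proof.* Let $\tau_j$ be the step sizes, so that $w_e\rho_e^{p-1}=\sum_{j:e\in P_j}\tau_j$. During a step on $P$, the derivative of $F_p$ with respect to $\tau$ is $q$ times the current length of $P$, and hence is at most $q$. By Hölder's inequality,

$$F_p(\rho)\le q\sum_j\tau_j\le q\sum_j\tau_j\rho^*(P_j)=q\sum_ew_e\rho_e^{p-1}\rho_e^*\le qF_p(\rho)^{1/q}F_p(\rho^*)^{1/p}.$$

Rearranging gives the claim. □

For each candidate label, Algorithm 1 moves the new object away from all stored objects that carry a different label. It predicts the label for which this is cheapest.

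> **Input:** an exponent $p>1$ and a set $S_0$ of labeled objects (empty, except in Section 5).
>
> **Initialization:** $\rho=0$, $S=S_0$, $\theta=2^{-1/p}$.
>
> **for** $t=1,\dots,\ell$ **do**
>
> 1. **Receive** $v_t$. If $v_t\in S$, predict its stored label and end the trial.
> 2. **Project:** for each $y\in Y$, set $\rho^y=\rho$. While some $z\in S$ with label other than $y$ has a path $P\in\mathcal P(v_t,z)$ with $\rho^y(P)<\theta$, project $\rho^y$ onto $P$.
> 3. **Predict:** $\hat y_t\in\arg\min_yF_p(\rho^y)$.
> 4. **Update:** receive $y_t$. If $y_t\ne\hat y_t$, set $\rho=\rho^{y_t}$ and store $v_t$ in $S$ with label $y_t$.

*Algorithm 1: Length projections.*

The loop in line 2 terminates, because coordinates never exceed one and each projection raises their sum by more than $1-\theta$. We assume that an object always carries the same label. Then no object is mistaken twice, and the number of mistakes is the size of the set $M$ of mistaken objects.

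In the next theorem the comparator need only separate objects with different labels. The conclusion separates all mistaken objects, including those with equal labels.

**Theorem 3.1.** *Suppose that $\rho^*$ separates every two differently labeled objects among $S_0$ and $v_1,\dots,v_\ell$. Then some $\pi\in\mathbb R_+^E$ separates each $v\in M$ from every other object of $M\cup S_0$ and satisfies*

$$F_p(\pi)\le4q^pF_p(\rho^*)\le4\mathrm e\,q\,F_p(\rho^*). \tag{4}$$

*Proof.* Let $\rho^{(i)}$ be the hypothesis after $i$ mistakes, and let $J=|M|$. Then $0=\rho^{(0)}\le\dots\le\rho^{(J)}$ coordinatewise. Every projection leading to $\rho^{(J)}$ is onto a path between differently labeled objects. Hence Lemma 3.1 gives $F_p(\rho^{(J)})\le q^pF_p(\rho^*)$.

Let $\eta^{(i)}$ be the discarded vector $\rho^{\hat y_t}$ from the trial of the $i$-th mistake. Lines 2 and 3 give

$$\eta^{(i)}\ge\rho^{(i-1)},\qquad F_p(\eta^{(i)})\le F_p(\rho^{(i)}).$$

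Let $\eta$ be the coordinatewise maximum of $\rho^{(J)},\eta^{(1)},\dots,\eta^{(J)}$. For each coordinate,

$$\eta_e^p\le(\rho^{(J)}_e)^p+\sum_{i=1}^J\big[(\eta_e^{(i)})^p-(\rho_e^{(i-1)})^p\big],$$

because every bracket is nonnegative and $\rho^{(i-1)}\le\rho^{(J)}$. Multiplying by $w_e$ and summing, we obtain

$$F_p(\eta)\le F_p(\rho^{(J)})+\sum_{i=1}^J\big[F_p(\rho^{(i)})-F_p(\rho^{(i-1)})\big]=2F_p(\rho^{(J)}).$$

Now consider a mistaken object $v_t$ and an object $z$ stored before it. Since $y_t\ne\hat y_t$, the label of $z$ differs from at least one of them. So one of $\rho^{y_t},\rho^{\hat y_t}$ gives length at least $\theta$ to every path in $\mathcal P(v_t,z)$. Both vectors are at most $\eta$. Therefore $\pi:=\eta/\theta$ has the required separation, and $F_p(\pi)=2F_p(\eta)$.

Finally, $q^{p-1}=(1+\frac1{p-1})^{p-1}\le\mathrm e$. □

## 4. Application to the Graph Setting

Let $\mathcal P(i,j)$ consist of the simple paths from $i$ to $j$ in $G$, and let $Y=\{-1,1\}$. Given $p\ge1$, we run Algorithm 1 with the exponent

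$$\bar p:=\max\{p,\,1+1/\log_2n\},$$

whose conjugate is $\Lambda$. To pass from lengths back to functions we use balls of radius one half, as in the standard rounding of fractional multiway cuts.

**Lemma 4.1.** *Suppose that $\rho$ separates every two vertices of $A$. Then there are functions $b_v$, $v\in A$, with disjoint supports, and charges $c_v\ge0$, with the following properties. Each $b_v$ equals one at $v$ and vanishes at every vertex that $\rho$ separates from $v$. Moreover, for all $B\subseteq A$ and all signs $\epsilon_v$,*

$$\mathcal E_p\Big(\sum_{v\in B}\epsilon_vb_v\Big)\le\sum_{v\in B}c_v,\qquad\sum_{v\in A}c_v\le2^pF_p(\rho). \tag{5}$$

*Proof.* Let $\delta$ be the shortest-path distance under $\rho$, and set $b_v(i):=\max\{0,1-2\delta(v,i)\}$. The supports are disjoint by the triangle inequality. We claim that every edge $(i,j)$ satisfies

$$\sum_{v\in A}|b_v(i)-b_v(j)|\le2\rho_{ij}.$$

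If at most one $b_v$ is nonzero on $\{i,j\}$, this is again the triangle inequality. Otherwise $b_v(i)>0$ and $b_{v'}(j)>0$ for some $v\ne v'$. The sum then equals $2-2\delta(v,i)-2\delta(v',j)$, which is at most $2\rho_{ij}$ because $\delta(v,v')\ge1$.

With the convention $0^0=1$, define

$$c_v:=\sum_{(i,j)\in E}w_{ij}(2\rho_{ij})^{p-1}|b_v(i)-b_v(j)|.$$

The claim gives the second inequality in (5). For $g=\sum_{v\in B}\epsilon_vb_v$ it also gives

$$|g_i-g_j|^p\le(2\rho_{ij})^{p-1}\sum_{v\in B}|b_v(i)-b_v(j)|,$$

and the first inequality follows by summing over the edges. □

We can now state the main result.

**Theorem 4.1.** *Let $1\le p<\infty$ and $C:=87\Lambda$. Consider any $k$-realizable example sequence, with vertex list $\sigma$ and vertex set $X$. The set $M$ of vertices mistaken by Algorithm 1 is $Ck$-shattered. Furthermore,*

$$\sum_{v\in M}\kappa_p(v,M\setminus\{v\})\le Ck \tag{6}$$

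*and*

$$|M|\le2C\,d_p(X,k)\le4C\,\mathrm{OPT}_p(\sigma,k). \tag{7}$$

*When $\bar p=p$ one may take $C=4\Lambda^p$, which is $16$ for $p=2$.*

*Proof.* Let $u$ realize the sequence, and put $\rho^*_{ij}:=\min\{1,|u_i-u_j|/2\}$. The values of $u$ at oppositely labeled vertices differ by at least two, so $\rho^*$ separates them. Since $\rho^*\le1$, we have $F_{\bar p}(\rho^*)\le F_p(\rho^*)\le2^{-p}k$. Theorem 3.1 therefore provides $\pi$ with

$$F_{\bar p}(\pi)\le4\Lambda^{\bar p}2^{-p}k\le4\mathrm e\Lambda2^{-p}k.$$

If $\bar p=p$, let $\rho:=\pi$. Otherwise let $\rho_e:=2\pi_e$ when $\pi_e\ge1/(2n)$, and $\rho_e:=0$ for the remaining edges. A simple path loses less than $1/2$ of its length before the doubling, so $\rho$ separates every pair that $\pi$ does. In this case $\bar p\le2$ and $\bar p-p\le1/\log_2n$, so

$$F_p(\rho)\le2^p(2n)^{\bar p-p}F_{\bar p}(\pi)\le8F_{\bar p}(\pi).$$

As $32\mathrm e<87$, we conclude in both cases that

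$$\rho\text{ separates each }v\in M\text{ from the rest of }M\cup S_0,\qquad2^pF_p(\rho)\le Ck. \tag{8}$$

Apply Lemma 4.1 with $A=M$. The charges sum to at most $Ck$, so the functions $\sum_v\epsilon_vb_v$ show that $M$ is $Ck$-shattered. Next, $\kappa_p(v,M\setminus\{v\})\le\mathcal E_p(b_v)\le c_v$, which proves (6).

The $\lfloor|M|/C\rfloor$ vertices of smallest charge have total charge at most $k$, and so they are $k$-shattered. Thus $|M|<C(d_p(X,k)+1)\le2Cd_p(X,k)$. Together with (3), this proves (7). □

Inequality (6) has the same form as (1), but measures each mistaken vertex against all the others, both earlier and later. For $p=2$ it implies (1) up to a constant. Indeed, let $k=u^\top\mathbf Lu$ and let $z$ minimize $K_{zz}$ over $M$. Then $r_2(v,z)\le4K_{vv}$ for $v\in M\setminus\{z\}$, and $1\le u_z^2\le kK_{zz}$. Hence $\sum_{v\in M}1/K_{vv}\le65k$.

For general $p$, inequality (6) removes the exponent from (2).

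**Corollary 4.1.** *If $X$ is covered by $N$ sets, each of $p$-resistance diameter at most $r$, then $|M|\le N+Ckr$.*

*Proof.* All but at most $N$ vertices of $M$ share a set with another vertex of $M$. Each of these contributes at least $1/r$ to (6). □

We note four further consequences.

*Connectivity.* Suppose that $G$ is unweighted and that any two vertices are joined by $\lambda$ edge-disjoint paths of length at most $\Delta$. Hölder's inequality gives $r_p\le\Delta^{p-1}/\lambda$. With $p=1+1/\log_2(2\Delta)$, a labeling of cut size $\Phi$ therefore costs $1+O((\Phi/\lambda)\log2\Delta)$ mistakes. In (2) the ratio $\Phi/\lambda$ is nearly squared.

*Spanning trees.* Run the algorithm with $p=1$ and weights $w_{ij}r_2(i,j)$, and let $\Phi_R$ be the cut size under these weights. By Kirchhoff's formula, these weights are the edge probabilities of a random spanning tree. If $|M|\ge2$, a walk around any spanning tree shows that the tree has length at least $|M|/2$ under the vector in (8). Averaging gives $|M|\le2C\Phi_R$. This is a deterministic form of the $O(\Phi_R\log n)$ bound in (Cesa-Bianchi et al., 2013), with no condition on the weights.

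*Many classes.* Theorem 3.1 allows any finite label set. If a multiclass labeling cuts edges of total weight $\Phi$, take $\rho^*$ to be their indicator. The proof of Theorem 4.1 then applies with $k=2^p\Phi$, whatever the number of classes.

*Unknown $p$.* For $p\le2$, the proof works for any $\bar p\in[1+1/\log_2n,\,2]$ with $0\le\bar p-p\le1/\log_2n$. So $\lceil\log_2n\rceil$ exponents serve all $p\in[1,2]$. Their weighted majority (Littlestone & Warmuth, 1994) makes $O(\Lambda d_p(X,k)+\log\log n)$ mistakes, simultaneously for all such $p$ and all $k$ for which the sequence is realizable.

Inequality (7) has no analogue in a general Hilbert space. In the plane no three patterns are shattered, yet binary search over directions forces arbitrarily many mistakes as the permitted norm grows. On graphs the worst-case gain from binary search is of order $\Lambda$: Theorem 4.1 gives the upper bound, and the next theorem gives the lower bound.

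**Theorem 4.2.** *Let $G$ be the unweighted path on $n\ge3$ vertices, let $p\ge1$ and let $k=2^p$. For every randomized learner that is not shown the list, there is a $k$-realizable sequence on which it makes at least $\Lambda/6$ expected mistakes and whose list satisfies $\mathrm{OPT}_p(\sigma,k)\le3$.*

*Proof.* Let $D$ be the largest integer with $D(p-1)<p$ and $2^D<n$. Then $D\ge\max\{1,\Lambda-2\}\ge\Lambda/3$. Choose one of the first $2^D$ edges uniformly. Label the vertices to its left $-1$ and the others $+1$, which has energy $k$. Let $\sigma$ list the $D$ midpoints of the binary search for this edge. Each label is a fair coin given the past. So for some choice of the edge the learner makes at least $D/2$ expected mistakes.

Two sign changes with unit margin within the first $2^D$ edges require total variation at least four. By Hölder's inequality this costs energy at least $4^p2^{-D(p-1)}>k$. Hence every $k$-realizable labeling of a subsequence of $\sigma$ is monotone along the path.

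Each entry of $\sigma$ has all later entries on one side of it. Consider the rule that predicts $-1$ if they lie to the right and $+1$ otherwise, and that repeats the revealed label after its first mistake. It errs at most once on nondecreasing labelings. The rule with signs exchanged errs at most once on nonincreasing labelings. Using the first rule until it errs twice, and then starting the second, costs at most three mistakes. □

Thus the optimal ratio to our benchmark is $\Theta(\Lambda)$ for all $p$ and $n$. The lower bound concerns the informed benchmark. Against the usual minimax value, (7) gives a constant ratio for fixed $p>1$ but only a logarithmic ratio at $p=1$.

A factor $1/(p-1)$ also arises in online regression of smooth functions on an interval (Kimber & Long, 1995; Geneson & Zhou, 2023). Regret bounds that adapt to the batch complexity of the observed sequence are studied in (Foster et al., 2017).

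### 4.1. Complexity of Cyclic Updating

Since $1-\theta\ge1/(2\bar p)$, each loop in line 2 makes at most $2\bar pm$ projections, regardless of the weights. A violated path is found by one shortest-path computation from $v_t$.

For $\bar p=2$ the step size is $(1-\rho(P))/\sum_{e\in P}w_e^{-1}$. For other exponents it solves a monotone equation in one variable, and an exact solution is unnecessary. Lemma 3.1 allows any admissible step, so we may stop a bisection as soon as the new length lies in $[(1+\theta)/2,1]$. This at most doubles the bound on the number of steps. A trial with binary labels therefore takes $O(\bar pm)$ shortest-path computations and scalar bisections, which is polynomial time for each fixed $p$.

## 5. Active Learning

In the active model of (Herbster et al., 2005), the learner first queries $s$ vertices of a pool $X$ at no cost. It is then charged for its mistakes on vertices of $X$ chosen by the adversary. The adversary answers adaptively, and all examples together must be $k$-realizable. Let $\mathrm{OPT}^s_p(X,k)$ be the minimax expected number of mistakes.

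Theorem 5.1 of that paper subtracts the progress made by the queries from the mistake bound. Here we compare with the best query strategy. We use the farthest-point rule of (Gonzalez, 1985), with small capacity in the role of large distance. Starting from $Z_0=\emptyset$, choose

$$z_i\in\arg\min_{v\in X\setminus Z_{i-1}}\kappa_p(v,Z_{i-1}),\qquad Z_i:=Z_{i-1}\cup\{z_i\}.$$

**Theorem 5.1.** *Let $1\le p\le2$, $k>0$, $s\ge1$ and $|X|>2s$. If we query $Z_{2s}$ and run Algorithm 1 with $S_0=Z_{2s}$, then*

$$|M|\le128\,C\,\big(2\,\mathrm{OPT}^s_p(X,k)+1\big).$$

*Proof.* We first prove a lower bound. Suppose that $A\subseteq X$ has $|A|\ge2s$, and that Lemma 4.1 applies to $A$ with total charge at most $W$, where $W>0$. We claim that

$$\min\Big\{\frac{|A|}2,\frac{k|A|}{8W}\Big\}\le2\,\mathrm{OPT}^s_p(X,k)+1. \tag{9}$$

Let the adversary answer $+1$ to all $s$ queries. At least $|A|/2$ of the supports contain no query, and their average charge is at most $2W/|A|$. Let $j$ be the integer part of the left side of (9), and let $B$ index the $j$ cheapest of these supports. Their total charge is at most $k/4$.

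For any $B'\subseteq B$, the function $1-2\sum_{v\in B'}b_v$ has energy at most $2^pk/4\le k$. It equals $-1$ on $B'$, and $+1$ on $B\setminus B'$ and on the queries. Random labels on $B$ thus force $j/2$ expected mistakes, which proves (9).

If $|M|>2s$, then by (8) we may take $A=M$ and $W=Ck$ in (9), and the theorem follows.

Suppose now that $|M|\le2s$, and put $\kappa:=\kappa_p(z_{2s+1},Z_{2s})>0$. By (8), the functions $b_v$ for $v\in M$ vanish on $Z_{2s}$. The greedy choice then gives $\mathcal E_p(b_v)\ge\kappa$, so

$$|M|\le\min\{2s,\,Ck/\kappa\}.$$

The greedy capacities are nondecreasing, so $A:=Z_{2s+1}$ is $4|A|\kappa$-shattered by Lemma 2.1. Let $g$ realize a uniformly random labeling of $A$ within this energy, and put $\rho'_{ij}:=\mathbb E|g_i-g_j|$. Two vertices of $A$ receive opposite labels with probability $1/2$, so $\rho'$ separates them. Jensen's inequality gives $F_p(\rho')\le4|A|\kappa$.

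Hence (9) holds with $W=16|A|\kappa$. Its left side is then $\min\{|A|/2,\,k/(128\kappa)\}\ge|M|/(128C)$. □

For fixed $p\in(1,2]$, therefore, $2s$ queries chosen without labels and without knowledge of $k$ match the best $s$ adaptive queries, up to a constant factor and an additive constant.

## 6. Noisy Labels

We now drop realizability. Let $1<p\le2$ and $q=p/(p-1)$, and suppose that the learner is given a budget $k>0$. We use a regularized leader. The energy itself has no curvature along changes that are locally constant, so we add curvature by weighting each edge according to the values at its ends. For $g\in[-1,1]^V$ define

$$\Psi(g):=\sum_{(i,j)\in E}w_{ij}|g_i-g_j|^p\Big(2-\frac{(g_i+g_j)^2}4\Big)^{1-p}.$$

Clearly $0\le\Psi\le\mathcal E_p$. We say that a function $\gamma$ on $[0,1]$ has *modulus* $c$ if $\gamma(\tau)-c\tau^2/2$ is convex.

**Lemma 6.1.** *If $f$ and $f+h$ lie in $[-1,1]^V$, then $\tau\mapsto\Psi(f+\tau h)$ has modulus $\frac{p-1}{40}\mathcal E_p(|h|^{2/p})$.*

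*Proof.* It suffices to treat one edge $(i,j)$ of unit weight. For $g=f+\tau h$, its term is $\gamma=|x|^pa^{1-p}$, where $x=g_i-g_j$ and $a=2-(g_i+g_j)^2/4\in[1,2]$. Put $\xi=h_i-h_j$ and $\mu=(h_i+h_j)/2$.

If $x$ vanishes identically, then $\xi=0$ and there is nothing to prove. Otherwise $\gamma$ is continuously differentiable and $x$ has at most one zero. Away from that zero,

$$\gamma''=(p-1)\gamma\Big[p\Big(\frac\xi x-\frac{a'}a\Big)^2+\frac{2\mu^2}a\Big]\ge\frac{p-1}2|x|^pQ,\qquad Q:=\Big(\frac\xi x-\frac{a'}a\Big)^2+\mu^2 .$$

Let $H:=\max\{|h_i|,|h_j|\}=|\mu|+|\xi|/2$. We have $|a'/a|\le2|\mu|$ and $|x|\le2$. So both $|\xi/x|$ and $H$ are at most

$$\Big|\frac\xi x-\frac{a'}a\Big|+3|\mu|\le\sqrt{10Q}.$$

It follows that $10Q\ge|\xi/x|^pH^{2-p}$, and hence that $\gamma''\ge\frac{p-1}{20}|\xi|^pH^{2-p}$. Finally, the mean value theorem gives

$$\big||h_i|^{2/p}-|h_j|^{2/p}\big|^p\le(2/p)^pH^{2-p}|\xi|^p\le2H^{2-p}|\xi|^p.\qquad□$$

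The learner keeps a set $Z=\{z_1,z_2,\dots\}$ of *anchors*, which is initially empty. On receiving $v_t\notin Z$, it adds $v_t$ to $Z$ if $\kappa_p(v_t,Z)\le k/(4|Z|+4)$. Let $j_t\ge1$ be the number of anchors after this test, and define

$$R_t(g):=\frac1{12}\sqrt{\frac tq}\Big(\frac{320\,q\sqrt{j_t}}k\Psi(g)+\sum_{i=1}^{j_t}\frac{g_{z_i}^2}{2\sqrt i}\Big).$$

The learner finds a maximizer $f_t$ over $[-1,1]^V$ of the concave function

$$\Gamma_t(g):=\sum_{t'<t}y_{t'}g_{v_{t'}}-R_t(g).$$

It predicts $+1$ with probability $(1+f_t(v_t))/2$.

**Theorem 6.1.** *For every sequence of $\ell$ examples with vertex set $X$, and every $u$ with $\mathcal E_p(u)\le k$, the expected number of mistakes is at most*

$$|\{t:y_tu_{v_t}<1\}|+36\sqrt{q\,d_p(X,k)\,\ell}.$$

*Proof.* Let $j=j_\ell$. The $i$-th anchor has capacity at most $k/(4i)$ to its predecessors. For the last $\lceil j/2\rceil$ anchors these capacities sum to at most $k/4$, so Lemma 2.1 gives $j\le2d_p(X,k)$.

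Next we bound the curvature of $R_t$. Fix $g\in[-1,1]^V$, and put $h=g-f_t$, $\varphi=|h|^{2/p}$ and $\beta=\max_{i\le j_t}\varphi_{z_i}$. Either $v_t$ is an anchor, or its capacity to the anchors exceeds $k/(8j_t)$. The function $(\varphi-\beta)_+$ vanishes on the anchors, so in both cases

$$\frac{8j_t}k\mathcal E_p(\varphi)+\sum_{i\le j_t}h_{z_i}^2\ge(\varphi_{v_t}-\beta)_+^p+\beta^p\ge\frac12h_{v_t}^2 .$$

By Lemma 6.1, $\tau\mapsto R_t(f_t+\tau h)$ therefore has modulus $\alpha_th_{v_t}^2/2$, where $\alpha_t:=\frac1{12}\sqrt{t/(qj_t)}$.

The rest is the usual analysis of a regularized leader (McMahan, 2017). Since $f_t$ is a maximizer, $\Gamma_t(g)\le\Gamma_t(f_t)-\alpha_th_{v_t}^2/4$. Hence

$$\Gamma_t(g)+y_tg_{v_t}\le\Gamma_t(f_t)+y_tf_t(v_t)+1/\alpha_t .$$

Set $R_{\ell+1}:=R_\ell$. As $R_{t+1}\ge R_t$, the right side bounds $\max\Gamma_{t+1}$. Also $\max\Gamma_1\le0$. Let $\tilde u$ be $u$ clipped to $[-1,1]$. Telescoping gives

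$$\sum_ty_t\big(\tilde u_{v_t}-f_t(v_t)\big)\le R_\ell(\tilde u)+\sum_t\frac1{\alpha_t}\le\Big(\frac{321}{12}+24\Big)\sqrt{qj\ell}\le72\sqrt{q\,d_p(X,k)\,\ell}.$$

The probability of a mistake on trial $t$ is $(1-y_tf_t(v_t))/2$. The quantity $(1-y_t\tilde u_{v_t})/2$ is at most one, and it vanishes when $y_tu_{v_t}\ge1$. The bound follows. □

For fixed $p$ the second term is optimal on every graph and every $X$, by the argument of (Ben-David et al., 2009). Let $d=d_p(X,k)$ divide $\ell$, and present each vertex of a largest shattered set $\ell/d$ times with random labels. Some $u$ of energy at most $k$ fits the majority label at each of these vertices. Khinchine's inequality then gives every learner an expected excess of at least $\sqrt{d\ell/8}$ mistakes.

## 7. An Example

The gain over earlier bounds can be polynomial, even when $p$ in (2) is chosen optimally. Fix an integer $a\ge2$ and attach the following to a positive vertex $o$:

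- $a$ negative leaves and $a^2$ positive leaves, by edges of unit weight;
- $a^2$ arms with positive tips, each a path of $a^2$ edges of weight $a$;
- a negative vertex $x$, by $a^2$ internally disjoint paths, each with $a^2$ edges of unit weight.

The adversary presents $o$, $x$, the leaves and the tips, in any order.

Take $p=3/2$. The function that is constant on the arms and linear on the paths to $x$ has energy $2^{5/2}a$. Every presented vertex is within $p$-resistance one of $o$. The quantity $r_p(i,j)^{1/p}$ is the maximum of $|g_i-g_j|$ over $\mathcal E_p(g)\le1$, so it satisfies the triangle inequality. Corollary 4.1 with $N=1$ and $r=2^{3/2}$ therefore gives $O(a)$ mistakes.

Now consider (2) for any $p\in(1,2]$. The negative leaves force $k\ge a$. If $N<a^2$, then two positive leaves share a set of the cover, and so do two tips. Thus $r\ge\max\{1,a^{2p-3}\}$, which gives $(kr)^{2/p}\ge a^{4/3}$. So (2) is always at least $a^{4/3}$.

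Finally, every consistent binary labeling of $V$ cuts each of the paths to $x$. Each edge of these paths has effective resistance at least $1/2$, as one sees by identifying $o$ with $x$. Hence $\Phi\ge a^2$ and $\Phi_R\ge a^2/2$. A cut budget of $a^2$ also suffices to shatter $a^2$ leaves, so even the exact minimax bound for that budget is at least $a^2/2$.

| Guarantee | Value |
|---|---|
| Minimax bound for the cut size | $\Omega(a^2)$ |
| Resistance-weighted cut bound | $\Omega(a^2)$ |
| Bound (2), with the best $p$ and cover | $\Omega(a^{4/3})$ |
| Theorem 4.1 with $p=3/2$ | $O(a)$ |

*Table 1. Mistake guarantees on the example.*
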